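# Uniform Approximation of the Empirical Distribution of Correlated Normal Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical cumulative distribution function (ecdf) of $p$ jointly normal variables with standard margins can be approximated by a random normal mixture driven by latent factors. Azriel and Schwartzman (2015) bounded the mean squared error at a fixed point in terms of the average absolute residual correlation. We bound the mean squared Kolmogorov distance by a constant times a smaller average, which discounts pairs with distant factor loadings. The bound holds for every factor decomposition, has no logarithmic factor, and extends to Hermite corrections of every order. It tends to zero exactly when the uniform error does so for all subsets of the variables. If the nonzero residual variances are bounded below, a pointwise error $\varepsilon$ implies a uniform error $O(\varepsilon\sqrt{\log(e/\varepsilon)})$, and this order is attained. Finally, suppose that each ordered eigenvalue of the correlation matrix, divided by $p$, converges. Then some Hölder continuous model with finitely many tight parameters approximates the ecdf in the bounded Lipschitz metric if and only if finitely many of these limits are positive.

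**Keywords:** empirical null; factor analysis; Kolmogorov distance; Hermite expansion; strong correlation

## 1 Introduction

For independent observations, the ecdf converges to the true distribution function as fast uniformly as it does at one point. Uniformity matters in large-scale multiple testing, where the ecdf of the z-scores is evaluated at a threshold chosen from the data. Such z-scores are often strongly correlated, however, and their ecdf $\hat F_p$ can stay far from the standard normal distribution function $\Phi$ (Efron, 2007).

Building on the factor model of Fan et al. (2012), Azriel and Schwartzman (2015), henceforth AS, split the correlation matrix as $R=A+B$ and approximated $\hat F_p$ by its conditional mean $\bar F_p$ given the factors that generate $A$. Their main result (Theorem 2) is

$$\sup_z E\{\hat F_p(z)-\bar F_p(z)\}^2\le \frac1{4p}+C\|\mathrm{Cor}(B)\|_1^{(p)},\tag{1}$$

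where $\|\cdot\|_1^{(p)}$ is the average absolute entry. This inequality concerns a fixed threshold, and its right side need not be small when the error is small.

Uniform bounds under arbitrary correlation have been obtained for $A=0$. With $\Delta=\|R\|_1^{(p)}$, Hou (2019) proved $E\|\hat F_p-\Phi\|_\infty\le16\Delta^{1/3}$. Huo and Shimizu (2023, Lemma 5.2) reached the order $\Delta^{1/2}\log^{3/2}(e/\Delta)$. Delattre and Roquain (2016) proved functional limit theorems under conditions on $R$. Hermite expansions of the ecdf were used by Schwartzman (2010) and, for stationary sequences, in the uniform limit theorems of Dehling and Taqqu (1989) and Csörgő and Mielniczuk (1996).

Our main result moves the supremum in (1) inside the expectation and also replaces the right side by a smaller average. Two correlated residuals are counted only to the extent that the corresponding variables are likely to fall near the same threshold. The new average can vanish even when all residuals are perfectly correlated. The result covers Hermite corrections of any order and comes with lower bounds. We then determine the worst-case cost of exchanging supremum and expectation when the nonzero residual variances are bounded below.

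We also prove a converse. AS showed that infinitely many eigenvalues of order $p$ rule out their factor approximations of bounded rank. We show that they rule out every Hölder continuous model with finitely many tight parameters, including Efron's empirical null, however the parameters are fitted.

Section 2 contains the error bounds and Section 3 the results on dimension. Examples follow in Section 4 and a discussion in Section 5. The proofs are collected in the supplementary material at the end.

## 2 General correlation

### 2.1 Definitions

Let $(Z_1,\dots,Z_p)\sim N(0,R)$, where $R=(r_{ij})$ is a correlation matrix. Let $R=A+B$ with $A=(a_{ij})=LL^T$ and $B=(b_{ij})$ positive semidefinite. Denoting the rows of the $p\times k$ matrix $L$ by $\ell_i$, write

$$Z_i=\mu_i+\xi_i,\qquad \mu_i=\ell_iW,$$

where $W\sim N(0,I_k)$ and $\xi\sim N(0,B)$ are independent. All these objects may change arbitrarily with $p$. Put

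$$\hat F_p(z)=\frac1p\sum_{i=1}^pI(Z_i\le z),\qquad \bar F_p(z)=E[\hat F_p(z)\mid W].$$

Let $\sigma_i^2=b_{ii}$ and $J=\{i:\sigma_i>0\}$. For $i,j\in J$ set

$$\eta_i=\frac{\xi_i}{\sigma_i},\qquad c_{ij}=\frac{b_{ij}}{\sigma_i\sigma_j},\qquad t_i(z)=\frac{z-\mu_i}{\sigma_i}.$$

Let $\varphi=\Phi'$, and let $h_n$ be the orthonormal Hermite polynomials. In $L^2(\Phi)$,

$$I(x\le t)=\Phi(t)+\sum_{n\ge1}\alpha_n(t)h_n(x),\qquad \alpha_n=-\varphi h_{n-1}/\sqrt n .$$

**Definition 1.** For an integer $m\ge1$, the *approximation of order $m$* is

$$\bar F_p^{[m]}(z)=\bar F_p(z)+\frac1p\sum_{i\in J}\sum_{n=1}^{m-1}\alpha_n(t_i(z))h_n(\eta_i),$$

so that $\bar F_p^{[1]}=\bar F_p$. The *local residual correlation of order $m$* is

$$\Omega_m=\frac1{p^2}\sum_{i,j\in J}|c_{ij}|^m\kappa_{ij},\qquad \kappa_{ij}=\left(\frac{\sigma_i^2+\sigma_j^2}{\sigma_i^2+\sigma_j^2+|\ell_i-\ell_j|^2}\right)^{1/2}.$$

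Since $\kappa_{ij}\le1$, we have $\Omega_m\le\Omega_1\le\|\mathrm{Cor}(B)\|_1^{(p)}$.

For $S\subseteq\{1,\dots,p\}$, such as a set of true null hypotheses, the contribution of $S$ to the error is

$$X_S(z)=\frac1p\sum_{i\in S}\{I(Z_i\le z)-P(Z_i\le z\mid W)\}.$$

Some statements use the regularity condition (9) of AS, in the form

$$\sigma_i\ge\sigma_*>0\quad\text{for all }i\in J.\tag{2}$$

It is assumed only where mentioned.

### 2.2 A uniform approximation

**Theorem 1.** There are positive constants $c_m,C_m$, depending only on $m$, such that the following hold for every $p$ and every decomposition.

i. (Upper bound) For every $m\ge1$,
$$E\sup_z\{\hat F_p(z)-\bar F_p^{[m]}(z)\}^2\le C_m\Omega_m .$$

ii. (Matching lower bound) If (2) holds, and either $m$ is even or all $b_{ij}\ge0$, then
$$\sup_zE\{\hat F_p(z)-\bar F_p^{[m]}(z)\}^2\ge c_m\sigma_*^{2m}\Omega_m .$$

iii. (Necessity) Without further assumptions,
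$$\frac{\Omega_1^2}{64\pi}\le\max_SE\sup_zX_S(z)^2\le C_1\Omega_1 .$$
If all $b_{ij}\ge0$, the lower bound holds with $S=\{1,\dots,p\}$.

Part (i) with $m=1$ implies (1), up to the value of the universal constant. Specializing further to $A=0$ removes the logarithm from the bound of Huo and Shimizu. Neither power of $\Omega_1$ in (iii) can be improved, by (ii) and Section 4.1.

The idea of the proof is to split each summand into pieces that vanish unless $z$ lies in a window of length $2\sigma_i$. An increment between two thresholds then involves only the windows containing one of them, so correlations between disjoint windows never enter. A fourth moment inequality controls the increments. They are combined by a chaining argument that stops earlier for the more strongly correlated variables.

### 2.3 Pointwise and uniform error

Write $\|B\|_2^{(p)}=(p^{-2}\sum_{i,j}b_{ij}^2)^{1/2}$ and define

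$$\mathcal E=\frac1{\sqrt\pi\,p^2}\sum_{i,j=1}^p\left(\sqrt{1-a_{ij}}-\sqrt{1-r_{ij}}\right).$$

The next theorem identifies $\mathcal E$ as the order of the left side of (1) and compares it with the uniform error. The entries of $B$ may have either sign.

**Theorem 2.**

i. For every decomposition,
$$\mathcal E/7\le\sup_zE\{\hat F_p(z)-\bar F_p(z)\}^2\le\mathcal E,\qquad \{\|B\|_2^{(p)}\}^2/15\le\mathcal E\le\{\|B\|_2^{(p)}\}^{1/2}.$$

ii. If (2) holds and $B\ne0$, then
$$E\|\hat F_p-\bar F_p\|_\infty^2\le C(\sigma_*)\,\mathcal E\sqrt{\log(e/\mathcal E)}.$$

iii. There are $c>0$ and a sequence of decompositions with $k=1$, all $\sigma_i^2\ge3/4$ and $\mathcal E\to0$, along which
$$E\|\hat F_p-\bar F_p\|_\infty^2\ge c\,\mathcal E\sqrt{\log(e/\mathcal E)}.$$

## 3 Dimension reduction

### 3.1 Linear factors

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $R$. Following AS, define

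$$\underline K=\#\{l:\liminf_p\lambda_l/p>0\},\qquad \overline K=\#\{l:\limsup_p\lambda_l/p>0\}.$$

The *eigendecomposition with $k$ factors* takes for $A$ the leading $k$ terms of the spectral expansion of $R$. AS left open the case where $\overline K<\infty$ and (2) fails. The following consequence of Theorems 1 and 2 does not use (2).

**Corollary 1.** Fix an integer $k\ge0$.

i. Decompositions with $\operatorname{rank}A\le k$ and $\sup_zE\{\hat F_p(z)-\bar F_p(z)\}^2\to0$ exist if and only if $k\ge\overline K$. In that case the eigendecomposition with $k$ factors is one of them.

ii. If $k\ge\overline K$ and
$$\lim_{\delta\downarrow0}\limsup_p\,p^{-2}\#\{(i,j):r_{ij}>1-\delta\}=0,\tag{3}$$
then this eigendecomposition also satisfies $E\|\hat F_p-\bar F_p\|_\infty^2\to0$.

### 3.2 Arbitrary parametric models

A nonlinear model may need far fewer parameters than there are factors. In Section 4.4, one parameter replaces any prescribed finite number of factors. A rank argument therefore cannot decide whether a finite model exists when $\underline K=\infty$.

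Let $d_{BL}(F,G)$ be the supremum of $|\int f\,d(F-G)|$ over 1-Lipschitz functions $f$ bounded by 1. This distance metrizes weak convergence.

**Definition 2.** A *$d$-parameter model* is a sequence of nonrandom maps $G_p$ from a set $\Theta\subseteq\mathbb R^d$ to distribution functions. On each bounded subset of $\Theta$, the maps must be Hölder continuous for $d_{BL}$, with exponent and constant independent of $p$. A *fit* is a tight sequence of $\Theta$-valued random vectors $\theta_p$, which may depend on the data in any way.

Normal distributions with free mean and variance form such a model. So do normal mixtures with a fixed number of components.

**Theorem 3.**

i. If $\overline K<\infty$, there are a $\overline K$-parameter model and a fit with $E\,d_{BL}(\hat F_p,G_p(\theta_p))\to0$.

ii. If $\underline K=\infty$, then for every finite $d$, every $d$-parameter model and every fit,
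$$\lim_{\varepsilon\downarrow0}\limsup_pP\{d_{BL}(\hat F_p,G_p(\theta_p))\le\varepsilon\}=0 .$$

In particular, if $\underline K=\overline K=K$, a consistent fit of some finite-parameter model exists if and only if $K<\infty$.

## 4 Examples

Below, $W$, $\zeta$ and the $\varepsilon_i$ are independent and standard normal.

### 4.1 Perfectly correlated residuals: uniform approximation

For $p\ge3$ and $0<\sigma^2<1/3$, let

$$Z_i=\sqrt{1-\sigma^2}\,\{W_1\cos(2\pi i/p)+W_2\sin(2\pi i/p)\}+\sigma\zeta .$$

This is the eigendecomposition with two factors. All $c_{ij}=1$, so (1) is uninformative. Indices at cyclic distance $l\ge1$ have $\kappa_{ij}\le\min(1,C\sigma p/l)$. Theorem 1 therefore gives

$$E\|\hat F_p-\bar F_p\|_\infty^2\le C\{1/p+\sigma\log(e/\sigma)\},$$

which vanishes whenever $\sigma=\sigma_p\to0$.

If instead $p$ is fixed and $\sigma\to0$, then $\Omega_1\to1/p$. The limits of the $\mu_i$ are almost surely distinct, so $\limsup\max_S E\|X_S\|_\infty^2\le1/p^2$. The square in Theorem 1(iii) is therefore needed.

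### 4.2 Nearly identical variables

Let $p$ be even and $Z_i=\sqrt{1-\sigma^2}\,W+(-1)^i\sigma\zeta$, with $0<\sigma=\sigma_p\to0$. The pointwise error vanishes. But $\hat F_p$ has jumps of size $1/2$ and $\bar F_p$ is continuous, so $\|\hat F_p-\bar F_p\|_\infty\ge1/4$. Thus (3) cannot be dropped.

Now take the pairs $\sqrt{1-4^{-l}}\,W\pm2^{-l}\zeta$, $1\le l\le p/2$, for which $\Omega_1\ge2^{-1/2}$. Let $G$ be the ecdf of the points $W\pm2^{-l}$. The $l$-th pair equals $W+2^{-l}(\pm\zeta+o(1))$ as $l\to\infty$, so $p\|\hat F_p-G\|_\infty$ is almost surely bounded. Since $G$ depends only on $W$, dominated convergence and conditional Jensen's inequality give $E\|\hat F_p-\bar F_p\|_\infty^2\to0$. Hence the maximum over $S$ in Theorem 1(iii) is needed when $B$ has entries of both signs.

### 4.3 Long-range dependent residuals: exact rates

Let $c_{ij}=(1+|i-j|)^{-\beta}$ with $\beta>0$, and take any loadings for which all $\sigma_i\ge\sigma_*$. By Theorem 1(i) and (ii), $E\|\hat F_p-\bar F_p^{[m]}\|_\infty^2$ has exact order $p^{-m\beta}$, $p^{-1}\log p$ or $p^{-1}$, according as $m\beta$ is less than, equal to or greater than 1. The constants do not depend on the number of factors.

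### 4.4 Many factors and one parameter

Let $Z_i=\sqrt\rho\,\langle e_i,W\rangle+\sqrt{1-\rho}\,\varepsilon_i$, where $0<\rho<1$ and $(e_i)$ is equidistributed on the unit sphere of $\mathbb R^K$. Then $\underline K=\overline K=K$. Given $W$, the ecdf converges to the law of $\sqrt\rho\,|W|U+\sqrt{1-\rho}\,\varepsilon_1$, where $U$ is one coordinate of an independent uniform point on the sphere. The single parameter $|W|$ suffices.

## 5 Summary and extensions

The mixture approximation of AS holds in the Kolmogorov distance, with an error controlled by the residual correlations of variables whose conditional distributions overlap. When $\underline K=\overline K$, the boundary between finite and infinite dimension is the same for linear factors as for all models in Definition 2.

Some questions remain. The constants $C_m$ are not explicit. For signed residual correlations we determine the uniform error of $\bar F_p$ only within a factor $\sqrt{\log(e/\mathcal E)}$, and only under (2). Theorem 3 gives no rate, and it reaches the case $\underline K<\infty=\overline K$ only through subsequences.

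## Supplementary Material: Proofs

We repeatedly use $Eh_n(U)h_l(V)=I(n=l)\,\mathrm{Cor}(U,V)^n$ for jointly normal standard variables $U,V$. For a function on $\mathbb R$, $\|\cdot\|_q$ with $q<\infty$ is the norm of $L^q(\Phi)$. In Sections A and B, $C$ depends only on $m$.

### A. A fourth moment inequality

Let $Qf=f-\sum_{n<m}\langle f,h_n\rangle h_n$ and $H=\sum_{n<m}\|h_n\|_4|h_n|$. Hölder's inequality gives

$$|f(x)-Qf(x)|\le H(x)\|f\|_{4/3}.\tag{4}$$

In particular, $Q$ is bounded on $L^3$ and on $L^4$.

We use Meyer's inequalities (Nualart, 2006, Theorem 1.5.1). Equip $\mathbb R^N$ with the standard Gaussian measure, and let $\mathcal N$ multiply the Hermite component of total degree $n$ by $n$. For $1<q<\infty$ and every polynomial $F$,

$$C_{m,q}^{-1}\|\nabla^mF\|_q\le\|\mathcal N^{m/2}F\|_q\le C_{m,q}(\|\nabla^mF\|_q+\|F\|_q).\tag{5}$$

Here tensors carry the Euclidean norm, and $C_{m,q}$ does not depend on $N$.

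The use of (5) for sums of functions of Gaussian variables follows Nourdin and Nualart (2020). Related fourth moment estimates, for maxima of partial sums, appear in Milesis and Zheng (2026). What matters below is that the leading term contains a norm weaker than $L^4$.

**Lemma 1.** Let $S\subseteq J$. For $i\in S$, let $f_i\in L^4(\Phi)$ and $d_i\ge\sum_{j\in S}|c_{ij}|^m$. Then

$$\Big\|\sum_{i\in S}Qf_i(\eta_i)\Big\|_4^2\le C\sum_{i\in S}d_i\|f_i\|_3^2+C\Big(\sum_{i\in S}d_i^3\|f_i\|_4^4\Big)^{1/2}.$$

*Proof.* By density we may take the $f_i$ to be polynomials. Hermite expansion gives

$$E\Big\{\sum_iQf_i(\eta_i)\Big\}^2\le\sum_{i,j}|c_{ij}|^m\|f_i\|_2\|f_j\|_2\le\sum_id_i\|f_i\|_2^2 .\tag{6}$$

Realize $\eta_i=\langle u_i,x\rangle$ with unit vectors $u_i$ and $x$ standard Gaussian. Put

$$\psi_i=\sum_{n\ge m}n^{-m/2}\langle f_i,h_n\rangle h_n,\qquad g_i=\psi_i^{(m)},\qquad F=\sum_i\psi_i(\eta_i).$$

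Then $\mathcal N^{m/2}F=\sum_iQf_i(\eta_i)$. By (5) in dimension one, $\|g_i\|_q\le C\|f_i\|_q$ for $q=3,4$.

For a centered vector-valued polynomial $U$, the Gaussian Poincaré inequality yields

$$E|U|^4=\mathrm{Var}(|U|^2)+(E|U|^2)^2\le4\|U\|_4^2\|\nabla U\|_4^2+\|\nabla U\|_4^4,$$

and hence $\|U\|_4\le3\|\nabla U\|_4$. Since $E\nabla^jF=0$ for $j<m$, we get $\|F\|_4\le3^m\|\nabla^mF\|_4$. Moreover,

$$|\nabla^mF|^2=\sum_{i,j}c_{ij}^mg_i(\eta_i)g_j(\eta_j)\le\sum_id_ig_i(\eta_i)^2 .$$

By (5), the left side of the lemma is thus at most $C\|\sum_id_ig_i(\eta_i)^2\|_2$. Split $g_i^2$ into $g_i^2-Q(g_i^2)$ and $Q(g_i^2)$. Apply (4) to the first part, and (6) with the functions $d_ig_i^2$ to the second. Since $\|g_i^2\|_{4/3}\le\|g_i\|_3^2$,

$$\Big\|\sum_id_ig_i(\eta_i)^2\Big\|_2\le C\sum_id_i\|g_i\|_3^2+\Big(\sum_id_i^3\|g_i\|_4^4\Big)^{1/2}.\qquad\square$$

### B. Proof of Theorem 1

**Part (i).** Indices outside $J$ contribute nothing to the error, so assume $J\neq\emptyset$.

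*Step 1: windows.* Let $\chi(u)=(1-|u|)_+$. For $s\in\mathbb Z$ and $t\in\mathbb R$ define

$$f_{s,t}(x)=\chi(t-s)\{I(x\le t)-I(s\ge0)\}.$$

Since $\sum_s\chi(t-s)=1$ and $Q$ annihilates constants,

$$p\{\hat F_p(z)-\bar F_p^{[m]}(z)\}=\sum_{s\in\mathbb Z}Y_s(z),\qquad Y_s(z)=\sum_{i\in J}Qf_{s,t_i(z)}(\eta_i).\tag{7}$$

Put $e_s(x)=I(|x|\ge|s|-1)$ and $\epsilon_s=\exp\{-(|s|-1)_+^2/2\}$. Then $\|e_s\|_1\le\epsilon_s$, and $\varphi\le\epsilon_s$ on $[s-1,s+1]$. For $t\le t'$ in this interval and $\delta=t'-t\le2$,

$$f_{s,t'}(x)-f_{s,t}(x)=\chi(t'-s)I(t<x\le t')+w(x),\qquad |w(x)|\le\delta e_s(x).$$

Consequently

$$\|f_{s,t'}-f_{s,t}\|_q\le3(\epsilon_s\delta)^{1/q}\qquad(q\ge1).\tag{8}$$

The term containing the indicator is nonnegative, so (4) and (8) also give the one-sided bound

$$Qf_{s,t}(x)-Qf_{s,t'}(x)\le\delta^{3/4}G_s(x),\qquad G_s=2e_s+3\epsilon_s^{3/4}H.\tag{9}$$

Note that $\|G_s\|_4\le C\epsilon_s^{1/4}$.

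*Step 2: a change of scale.* Fix $s$ and condition on $W$. The law of $\eta$ is unchanged. The function $f_{s,t_i(z)}$ is zero unless $z$ lies in the window $I_i=\{z:|t_i(z)-s|\le1\}$. Define

$$d_i=\sum_{j\in J}|c_{ij}|^mI(I_i\cap I_j\ne\emptyset)\ge1,\qquad V=V_s=\sum_{i\in J}d_i .$$

Let $t_i^*(z)$ be $t_i(z)$ clipped to $[s-1,s+1]$. Clipping does not change $f_{s,t_i(z)}$. The function

$$\Psi(z)=\frac1{2V}\sum_id_i\{t_i^*(z)-s+1\}$$

is continuous and nondecreasing, and maps $\mathbb R$ onto $[0,1]$. Every $t_i^*$ is constant on its level sets. We may therefore regard $t_i^*$ as a nondecreasing function of $v=\Psi(z)$.

Write $U_i(v)=Qf_{s,t_i^*(v)}(\eta_i)$ and $\delta_i(v,v')=|t_i^*(v)-t_i^*(v')|$. Then

$$U_i(0)=U_i(1)=0,\qquad\sum_id_i\delta_i(v,v')=2V|v-v'|.\tag{10}$$

*Step 3: increments.* Let $\tau_n=2^{-n/2}\sqrt V$. For $n\ge1$ and $1\le l\le2^n$ put

$$T_{n,l}=\sum_{i:\,d_i\le\tau_n}\{U_i(l2^{-n})-U_i((l-1)2^{-n})\}.$$

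Choose $z,z'$ that $\Psi$ maps to these two grid points. Only indices whose windows contain $z$ or $z'$ contribute. Divide them into those whose windows contain $z$ and the rest. Within each group all windows intersect, so Lemma 1 applies to the group with the present $d_i$. Let $\delta_i$ refer to the two grid points. By (8), Hölder's inequality and (10),

$$\|T_{n,l}\|_4^2\le C\sum_id_i(\epsilon_s\delta_i)^{2/3}+C\Big(\tau_n^2\epsilon_s\sum_id_i\delta_i\Big)^{1/2}\le C\epsilon_s^{1/2}V2^{-2n/3}.$$

Thus $T=\sum_{n\ge1}\max_l|T_{n,l}|$ satisfies

$$\|T\|_4\le C\epsilon_s^{1/4}\sqrt V\sum_{n\ge1}2^{n/4-n/3}\le C\epsilon_s^{1/4}\sqrt V.\tag{11}$$

*Step 4: chaining.* We stop the chain at a level that depends on the index, in the spirit of the adaptive truncation of Ossiander (1987). Let $n_i$ be the number of $n\ge1$ with $d_i\le\tau_n$. It is finite, and $d_i>\tau_{n_i+1}$.

Let $v_n$ be $v$ rounded up to a multiple of $2^{-n}$. The points $v_n$ and $v_{n-1}$ are equal or adjacent in the grid of level $n$, and $U_i(v_0)=0$. Telescoping gives $|\sum_iU_i(v_{n_i})|\le T$. By (9), Hölder's inequality and (10),

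$$\begin{aligned}
\sum_i\{U_i(v)-U_i(v_{n_i})\}
&\le\sum_{n\ge0}\tau_{n+1}^{-1}\sum_{i:\,n_i=n}d_i\,\delta_i(v,v_n)^{3/4}G_s(\eta_i)\\
&\le\sum_{n\ge0}\tau_{n+1}^{-1}(2V2^{-n})^{3/4}\Big\{\sum_id_iG_s(\eta_i)^4\Big\}^{1/4}\\
&\le CV^{1/4}\Big\{\sum_id_iG_s(\eta_i)^4\Big\}^{1/4}.
\end{aligned}$$

The last expression does not involve $v$, and its $L^4$ norm is at most $C\epsilon_s^{1/4}\sqrt V$. Rounding down gives the same bound for $-\sum_iU_i(v)$. Together with (11), this proves

$$E[\|Y_s\|_\infty^2\mid W]\le C\epsilon_s^{1/2}V_s.$$

*Step 5: averaging over $W$.* If $I_i$ meets $I_j$, then $|\mu_i-\mu_j|\le(|s|+1)(\sigma_i+\sigma_j)$. Since $\mu_i-\mu_j\sim N(0,|\ell_i-\ell_j|^2)$, this event has probability at most

$$\min\left\{1,\frac{(|s|+1)(\sigma_i+\sigma_j)}{|\ell_i-\ell_j|}\right\}\le2(|s|+1)\kappa_{ij}.$$

Hence $EV_s\le2(|s|+1)p^2\Omega_m$. The series $\sum_s\epsilon_s^{1/4}(|s|+1)^{1/2}$ converges, so Minkowski's inequality in (7) proves (i).

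**Part (ii).** Let $Y=\sum_{j\in J}\sigma_j^mh_m(\eta_j)$, so that $EY^2=\sum_{i,j}b_{ij}^m$. Since $\mathrm{Cor}(Z_i,\eta_i)=\sigma_i$,

$$E\alpha_m(t_i(z))=E[I(Z_i\le z)h_m(\eta_i)]=\alpha_m(z)\sigma_i^m.$$

Conditioning on $W$ now gives $E[\{\hat F_p(z)-\bar F_p^{[m]}(z)\}Y]=\alpha_m(z)EY^2/p$. By Cauchy–Schwarz, the mean squared error at $z$ is at least $\alpha_m(z)^2p^{-2}\sum b_{ij}^m$. Under the hypotheses, $p^{-2}\sum b_{ij}^m\ge\sigma_*^{2m}\Omega_m$. Take $c_m=\sup_z\alpha_m(z)^2$.

**Part (iii).** The upper bound is (i) applied to $(Z_i)_{i\in S}$. For the lower bound, assume $\Omega_1>0$. By symmetry, some $i\in J$ satisfies

$$\frac1p\sum_{j:\,\sigma_j\ge\sigma_i}|c_{ij}|\kappa_{ij}\ge\Omega_1/2 .$$

Among these $j$, choose a set $S$ on which $c_{ij}$ has one sign and which carries at least half the sum. Conditioning on $W$ gives

$$E[X_S(\mu_i)\eta_i]=-\frac1p\sum_{j\in S}c_{ij}E\varphi\Big(\frac{\mu_i-\mu_j}{\sigma_j}\Big)=-\frac1{p\sqrt{2\pi}}\sum_{j\in S}c_{ij}\frac{\sigma_j}{\sqrt{\sigma_j^2+|\ell_i-\ell_j|^2}}.$$

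The last fraction is at least $\kappa_{ij}/\sqrt2$, so the absolute value is at least $\Omega_1/(8\sqrt\pi)$. Cauchy–Schwarz gives the claim. If all $b_{ij}\ge0$, enlarging $S$ to the full index set only adds terms of the same sign. $\square$

### C. Proof of Theorem 2

Write $X=\hat F_p-\bar F_p$ and $v(z)=EX(z)^2$.

**Part (i).** Let $Z'$ be a copy of $Z$ that is conditionally independent given $W$, with ecdf $\hat F_p'$. Then $\mathrm{Cor}(Z_i,Z_j')=a_{ij}$, and

$$v(z)=E\hat F_p(z)^2-E\hat F_p(z)\hat F_p'(z)=\sum_{n\ge1}\alpha_n(z)^2D_n,\qquad D_n=\frac1{p^2}\sum_{i,j}(r_{ij}^n-a_{ij}^n).$$

The binomial formula and the Schur product theorem give $D_n\ge p^{-2}\sum b_{ij}^n\ge0$.

Up to a constant of modulus one, the Fourier transform of $\alpha_n$ is $\omega^{n-1}e^{-\omega^2/2}/\sqrt{n!}$. Plancherel's identity gives

$$\int\alpha_n^2\,dz=\frac{\Gamma(n-\frac12)}{2\pi\,n!},\qquad\int z^2\alpha_n^2\,dz=\frac{4n-5}{4n-6}\int\alpha_n^2\,dz\le\frac32\int\alpha_n^2\,dz.\tag{12}$$

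Log-convexity and the duplication formula give

$$\Gamma(n/2)^2\le\Gamma(\tfrac n2-\tfrac14)\Gamma(\tfrac n2+\tfrac14)=2^{3/2-n}\sqrt\pi\,\Gamma(n-\tfrac12).$$

By Fourier inversion, therefore,

$$\sup_z\alpha_n(z)^2\le\frac{2^n\Gamma(n/2)^2}{4\pi^2n!}\le\int\alpha_n^2\,dz.\tag{13}$$

For $|x|\le1$, the binomial series gives $\sum_nx^n\int\alpha_n^2\,dz=(1-\sqrt{1-x})/\sqrt\pi$. Hence $\int v\,dz=\mathcal E$, and (13) gives $\sup v\le\mathcal E$. By (12) and Markov's inequality, $\int_{-2}^2v\,dz\ge5\mathcal E/8$, so $\sup v\ge5\mathcal E/32\ge\mathcal E/7$.

The term $n=2$ gives $\mathcal E\ge\{\|B\|_2^{(p)}\}^2/(8\sqrt\pi)$. The remaining bound follows from $|\sqrt{1-a_{ij}}-\sqrt{1-r_{ij}}|\le|b_{ij}|^{1/2}$ and Jensen's inequality.

**Part (ii).** Let

$$\Lambda(z)=\bar F_p^{[2]}(z)-\bar F_p(z)=-\frac1p\sum_{i\in J}\varphi(t_i(z))\eta_i .$$

Theorem 1 with $m=2$ and part (i) give $E\|X-\Lambda\|_\infty^2\le15C_2\sigma_*^{-4}\mathcal E$. Given $W$, the variables $\Lambda(z)$ and $X(z)-\Lambda(z)$ are orthogonal, so $E\int\Lambda^2dz\le\mathcal E$.

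The Fourier transform of $\Lambda$ is bounded in modulus by $p^{-1}\sum_i|\eta_i|\sigma_ie^{-\sigma_i^2\omega^2/2}$. Splitting the inversion integral at $|\omega|=T$ gives

$$\|\Lambda\|_\infty\le\Big(T\int\Lambda^2dz\Big)^{1/2}+e^{-\sigma_*^2T^2/2}\,\frac1p\sum_{i\in J}|\eta_i| .$$

Take $T=\sigma_*^{-1}\sqrt{\log(e/\mathcal E)}$, square, and take expectations.

**Part (iii).** Let $N$ be large. For $0\le j\le N$ put

$$x_j=\frac j{2N},\qquad\beta_j=\prod_{l\ne j}\frac{1-x_l}{x_j-x_l},\qquad\text{so that}\quad|\beta_j|\le\frac{(2N)^N}{j!(N-j)!}\le11^N .$$

Let $\rho_n=\sum_j\beta_jx_j^n$, with $0^0=1$. For $|u|<1$, the polynomial of degree at most $N$ interpolating $x\mapsto1/(1-xu)$ at the $x_j$ is

$$\frac1{1-xu}\Big\{1-\prod_j\frac{(x-x_j)u}{1-x_ju}\Big\}.$$

By Lagrange's formula, its value at $x=1$ is $\sum_j\beta_j/(1-x_ju)$. Thus $\sum_n\rho_nu^n=(1-Eu^M)/(1-u)$, where $M$ is a sum of independent geometric variables on $\{1,2,\dots\}$ with success probabilities $1-x_j$. It follows that $\rho_n=P(M>n)$, and so

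$$0\le\rho_n\le1,\qquad\rho_n=1\ \ (n\le N),\qquad\sum_n\rho_n\le2(N+1).\tag{14}$$

Let $\theta=e^{-6N}$ and take $N+1$ groups of $q=\lceil\theta^{-4}\rceil$ variables. With independent standard normal $W,\zeta,\varepsilon_i$, set

$$Z_i=x_jW+\theta\beta_j\zeta+(1-x_j^2-\theta^2\beta_j^2)^{1/2}\varepsilon_i\qquad(i\text{ in group }j).$$

The only factor is $W$. Then $\sigma_i^2\ge3/4$ and $\Omega_2\le1/p+2\theta^411^{4N}\le3\theta^2e^{-2N}$.

Put $\theta_0=\theta/(N+1)$. By Mehler's formula, the part of $\Lambda$ that involves $\zeta$ is

$$\Lambda_0(z)=-\theta_0\zeta\,g(z,W),\qquad g(z,w)=\varphi(z)\sum_{n\ge0}\rho_nh_n(z)h_n(w).$$

The rest of $\Lambda$ is bounded by the average of the absolute group means of the $\varepsilon_i$, so $E\|\Lambda-\Lambda_0\|_\infty^2\le1/q$. Theorem 1 with $m=2$ now gives $E\|X-\Lambda_0\|_\infty^2=o(\theta_0^2)$.

By (12) and (13), $\sup_z\varphi^2h_n^2\le\int\varphi^2h_n^2\,dz\asymp(n+1)^{-1/2}$. With (14), this gives

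$$Eg(W,W)=\sum_n\rho_n\int\varphi^2h_n^2\,dz\ge c\sqrt N,\qquad\varphi(0)^2\le\sup_zEg(z,W)^2\le C\sqrt N .$$

Evaluating at $z=W$ shows $E\|X\|_\infty^2\ge c\theta_0^2N$. Part (i) shows $c\theta_0^2\le\mathcal E\le C\theta_0^2\sqrt N$. Hence $\log(e/\mathcal E)\asymp N$, and the claim follows. $\square$

### D. Proof of Corollary 1

Let $\lambda(B)$ be the largest eigenvalue of $B$. Since $\operatorname{tr}B\le p$,

$$\{\lambda(B)/p\}^2\le\{\|B\|_2^{(p)}\}^2\le\lambda(B)/p .$$

By Theorem 2(i), the pointwise error vanishes exactly when $\lambda(B)/p\to0$. If $\operatorname{rank}A\le k$, Weyl's inequality gives $\lambda(B)\ge\lambda_{k+1}$, with equality for the eigendecomposition. As $\lambda_{k+1}/p\to0$ is equivalent to $k\ge\overline K$, this proves (i).

For (ii), bounding $\mathrm{Var}(Z_i-Z_j)$ gives $1-r_{ij}\le\sigma_i^2+\sigma_j^2+|\ell_i-\ell_j|^2$. Hence $\kappa_{ij}\le(\sigma_i+\sigma_j)/\sqrt\delta$ when $r_{ij}\le1-\delta$. Also $\sum_{j\in J}c_{ij}^2\sigma_j^2=(B^2)_{ii}/b_{ii}\le\lambda(B)$. By Cauchy–Schwarz,

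$$\Omega_1\le p^{-2}\#\{(i,j):r_{ij}>1-\delta\}+2\sqrt{\lambda(B)/(p\delta)} .$$

Let $p\to\infty$, then $\delta\downarrow0$, and apply Theorem 1. $\square$

### E. Proof of Theorem 3

**Lemma 2.** Suppose $\underline K=\infty$ and let $r\ge1$ be an integer. For every subsequence there are even integers $n_1<\dots<n_r$ and a further subsequence along which

$$M_p=\Big(\frac1p\sum_iZ_i^{n_j}\Big)_{j\le r}$$

converges in distribution to an absolutely continuous law on $\mathbb R^r$.

*Proof.* Using principal components, write $Z_i=\langle u_i,g\rangle$ in distribution, where $g\sim N(0,I_p)$, $|u_i|=1$ and $\sum_iu_iu_i^T=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$. Pad the $u_i$ with zeros, and let $\nu_p$ be their empirical measure on the compact space $[-1,1]^{\mathbb N}$. Pass to a subsequence with $\nu_p\Rightarrow\nu$. In this proof, norms refer to $\nu$.

Since $\underline K=\infty$, the coordinate functions are orthogonal and nonzero in $L^2(\nu)$. Their linear span $\mathcal V$ is thus an infinite-dimensional space of bounded continuous functions.

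*Step 1: for $2\le q<\infty$, the ratio $\|f\|_\infty/\|f\|_q$ is unbounded on $\mathcal V\setminus\{0\}$.* This is a result of Grothendieck (1954), whose standard proof we recall. Take orthonormal $e_1,\dots,e_N\in\mathcal V$. Some $x$ in the support of $\nu$ has $\sum_le_l(x)^2\ge N$. Then $f=\sum_le_l(x)e_l$ satisfies $\|f\|_\infty\ge\sqrt N\|f\|_2$. Since $\|f\|_q\le\|f\|_2^{2/q}\|f\|_\infty^{1-2/q}$, the ratio is at least $N^{1/q}$.

*Step 2: choice of the moments.* Start with $n_1=2$ and any nonzero $f_1\in\mathcal V$. For $j=2,\dots,r$, Step 1 and rescaling give $f_j\in\mathcal V$ with

$$4r\|f_j\|_{n_{j-1}}\le\min_{l<j}\|f_l\|_{n_l},\qquad\|f_j\|_\infty>4r\max_{l<j}\|f_l\|_\infty .$$

Choose an even $n_j>n_{j-1}$ so large that the second inequality holds with $\|f_j\|_{n_j}$ on the left. Then $\|f_l\|_{n_j}\le\|f_j\|_{n_j}/(4r)$ for all $l\ne j$. For $f=\sum_lf_l$, it follows that $\sum_{l\ne j}\|f_l\|_{n_j}\le\|f\|_{n_j}/3$.

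Consider the matrix $\Xi_{jl}=\int f^{n_j-1}f_l\,d\nu$. Its $j$-th row sums to $\|f\|_{n_j}^{n_j}>0$. By Hölder's inequality, the absolute off-diagonal entries of that row sum to at most a third of this value. Hence $\Xi$ is strictly diagonally dominant, and therefore invertible.

*Step 3: the limit law.* Write $f_l(x)=\langle v_l,x\rangle$. The vectors $v_l$ have finite support, and they are linearly independent because $\Xi$ is invertible. For large $p$, write the projection of $g$ onto their span as $\sum_ly_lv_l$. The vector $y$ is nondegenerate normal, with a law that does not depend on $p$. Moreover,

$$Z_i=\sum_ly_lf_l(u_i)+\zeta_i,$$

where the $\zeta_i$ are centered normal, independent of $y$, and of variance at most 1.

Thus $M_p=P_p(y)$ for a polynomial map $P_p$ whose coefficients are independent of $y$ and bounded in $L^1$ uniformly in $p$. Along a further subsequence, $M_p\Rightarrow P(y)$ for a random polynomial map $P$ independent of $y$. The $j$-th component of $P$ has degree $n_j$, and its leading homogeneous part is the nonrandom polynomial $\int(\sum_ly_lf_l)^{n_j}d\nu$.

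The homogeneous part of degree $\sum_j(n_j-1)$ of $\det\nabla P$ is the Jacobian determinant of these leading parts. At $y=(1,\dots,1)$ it equals $n_1\cdots n_r\det\Xi\ne0$. So, almost surely, $\det\nabla P$ is a nonzero polynomial and vanishes only on a Lebesgue null set. By the inverse function theorem, preimages of null sets under $P$ are null. Hence $P(y)$ has an absolutely continuous law. $\square$

**Part (i).** Use the eigendecomposition with $\overline K$ factors. Let $G_p(w)$ be the mixture $\bar F_p$ at $W=w$, and let $\theta_p=W$. Since $|\ell_i|\le1$, the map $G_p$ is 1-Lipschitz. Also

$$E\,d_{BL}(\hat F_p,\bar F_p)\le\int E|\hat F_p(z)-\bar F_p(z)|\,dz\le\int\min\{\sqrt{\mathcal E},\,2\Phi(-|z|)\}\,dz .$$

This tends to zero by Corollary 1, Theorem 2(i) and dominated convergence.

**Part (ii).** Suppose the claim fails. Then there are $\gamma>0$, a subsequence and $\varepsilon_p\to0$ with

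$$P\{d_{BL}(\hat F_p,G_p(\theta_p))\le\varepsilon_p\}\ge3\gamma .$$

Choose a bounded $\Theta_0\subseteq\Theta$ with $P(\theta_p\notin\Theta_0)\le\gamma$ for all $p$. Let $a$ be the Hölder exponent on $\Theta_0$, and apply Lemma 2 with $r>2d/a$. By Markov's inequality, there is $T$ such that the event

$$\mathcal A_p=\Big\{d_{BL}(\hat F_p,G_p(\theta_p))\le\varepsilon_p,\ \ \theta_p\in\Theta_0,\ \ \int x^{2n_r}d\hat F_p\le T\Big\}$$

has probability at least $\gamma$ along the subsequence.

Suppose $F$ and $F'$ have $2n_r$-th moments at most $T$. Comparing $x^{n_j}$ with $\min(|x|,t)^{n_j}$ gives, for $t\ge1$,

$$\Big|\int x^{n_j}d(F-F')\Big|\le n_rt^{n_r}d_{BL}(F,F')+2Tt^{-n_r}.\tag{15}$$

Fix $\varepsilon\in(0,1)$ and divide $\Theta_0$ into $O(\varepsilon^{-d/a})$ sets of diameter at most $\varepsilon^{1/a}$. For large $p$, two outcomes in $\mathcal A_p$ with $\theta_p$ in the same set have ecdfs within $d_{BL}$-distance $C\varepsilon$. By (15) with $t^{n_r}=\varepsilon^{-1/2}$, their values of $M_p$ are within $C\sqrt\varepsilon$. Here $C$ depends on neither $p$ nor $\varepsilon$.

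With probability at least $\gamma$, therefore, $M_p$ lies in a nonrandom union of $O(\varepsilon^{-d/a})$ closed balls of radius $C\sqrt\varepsilon$, whose centers are bounded uniformly in $p$. Pass to a subsequence along which the centers converge. By the portmanteau theorem, the limit law of Lemma 2 gives mass at least $\gamma$ to the union of the limiting balls with doubled radii. This union has Lebesgue measure $O(\varepsilon^{r/2-d/a})$. Letting $\varepsilon\downarrow0$ contradicts absolute continuity. $\square$
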